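\documentclass[12pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{natbib,amsthm,amsmath,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\gam}{\textit{Ga}}
\newcommand{\gpvs}{\textit{GPvs}}
\newcommand{\gplp}{\textit{GPlp}}

\title{Dimension adaptability of Gaussian process models:\\ a proof by rounding sample paths}
\author{Claude}
\date{Autonomous unpublished manuscript}

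\begin{document}
\maketitle

\begin{abstract}
A theorem of Tokdar says that a rescaled square exponential Gaussian process, combined with variable selection or linear projection, yields posterior convergence rates that adapt to both the smoothness and the effective dimension of the true function. We give a short, self-contained proof. Rounding the local Taylor coefficients of the sample path produces a finite net, and this net supplies both the entropy bound and the small ball bound. No entropy theory of reproducing kernel Hilbert spaces and no Gaussian isoperimetry is needed. One argument covers both priors and every positive smoothness, in regression, classification, density estimation and density regression. We also show that for classification with the logistic link the loss must be placed on the class probability, since the corresponding statement for the latent function is false.
\end{abstract}

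\section{Introduction}
\label{intro}

A Gaussian process (GP) is a standard prior for an unknown function in {\it regression and classification} \citep{rw06}, {\it density estimation} \citep{lenk88} and {\it density regression} \citep{tzg10}. A general theory of convergence rates for such priors is due to \citet{vv08}. In later work, \citet{vv09} proved that a random rescaling makes the square exponential GP adapt to the unknown smoothness of the truth.

\citet{tokdar11} added adaptation to dimension. Take the regression model $Y_i=f(X_i)+\xi_i$ with $d$ covariates and an $\alpha$-smooth truth $f_0$. Rescaling alone gives the rate $n^{-\alpha/(2\alpha+d)}$, up to logarithms. Suppose that $f_0$ involves only $d_0$ of the covariates, or only $d_0$ linear combinations of them. If the prior also draws a subset of covariates, or a projection, at random, then Tokdar's theorem gives the rate $n^{-\alpha/(2\alpha+d_0)}(\log n)^k$ for every $k>d+1$.

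His proof builds on the calculations of \citet{vv09}. These bound the entropy of the unit ball of the reproducing kernel Hilbert space (RKHS). They convert that bound into a small ball estimate by tracking the scale through the arguments of \citet{kl93} and \citet{ll99}. They then build a sieve from Borell's inequality, a nesting relation between the RKHSs at different scales, and a separate estimate for small scales. Tokdar adds a comparison between the RKHSs at different rotations. The later treatments known to us, including \citet{jt21}, \citet{obl24} and \citet{cr24}, also work through the RKHS.

We work with the sample path instead. On each unit cube we replace it by a Taylor polynomial of degree $O(\log n)$ with rounded coefficients. Counting the possible outcomes gives the entropy bound. The same count gives the small ball bound, because two independent paths have a fair chance of being rounded to the same function, and their difference is a multiple of the original process. Scale, selection and rotation enter through a single matrix, whose entries we round as well. Beyond textbook analysis and probability, the proof uses only Whitney's extension theorem.

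The individual devices are not new. Piecewise Taylor nets go back to \citet{kt61}, and \citet[Lemma 4.5]{vv09} apply them to the RKHS ball. \citet{gr06} use derivatives of the path to define sieves for consistency. A link between quantization and small balls is developed by \citet{dfms03}, and the shift inequality in Lemma \ref{small} is classical \citep[see][]{kll94}. Lemma \ref{approx} iterates the ``twicing'' of \citet{tukey77}, much as \citet{krv10} do. Lemma \ref{post} is a likelihood ratio argument in the manner of \citet{bsw99} and \citet{sw01}. Discretizing the rotation, and charging a neighborhood of the true one, are Tokdar's ideas. Our contribution is to show that one estimate for the path, Lemma \ref{taylor}, lets these devices replace the RKHS theory.

Section \ref{main} states the results and Section \ref{basic} proves them, with the whole analysis of the prior contained in Sections \ref{cube} and \ref{ext}. Section \ref{disc} discusses the scope of the method and the choice of loss in classification.

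\section{Main results}
\label{main}

\subsection{Rescaled GP priors with variable selection or projection}
\label{setup}

Let $\U_d$ be the closed unit ball of $\R^d$ and $\cO_d$ the orthogonal group. The square exponential GP is the centered continuous Gaussian process $W$ with $\E\{W(s)W(t)\}=e^{-\|s-t\|^2}$. Independently of $W$, draw
\[
(B,Q)\sim\pi_B\times\pi_Q \ \text{ on } \{0,1\}^d\times\cO_d,\qquad A^{|B|}\mid (B,Q)\sim\gam(a_1,a_2),
\]
where $|B|=\sum_iB_i$, $a_1,a_2>0$, and $A=1$ if $B=0$. The prior $\gplp$ is the law of $x\mapsto W(A\,\diag(B)Qx)$ on $\U_d$. The prior $\gpvs$ is the same with $Q$ replaced by the identity. We assume that $\pi_B$ charges every point and that $\pi_Q$ has a strictly positive Haar density. For densities, ``strictly positive'' means bounded away from zero, which is how the hypothesis is used in \citet{tokdar11}.

For $\alpha>0$ put $p=\lceil\alpha\rceil$. A function $u$ is H\"older $\alpha$-smooth if it has bounded continuous derivatives up to order $p-1$, and those of order $p-1$ are H\"older continuous with exponent $\alpha-p+1$. We write $[u]_\alpha$ for the largest of their H\"older constants.

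Say that a prior $\Pi_f$ and a truth $f_0$ are of {\it type} $(\alpha,d_0)$, where $\alpha>0$ and $0\le d_0\le d$, if $f_0$ is H\"older $\alpha$-smooth and one of the following holds:
\begin{itemize}
\item $\Pi_f=\gpvs$, and $f_0$ is a function of $d_0$ coordinates of $x$;
\item $\Pi_f=\gplp$, and $f_0$ is a function of a rank-$d_0$ linear projection of $x$.
\end{itemize}
The posterior {\it converges at rate $\epsilon_n$} in a given loss if, for some $M$, the posterior probability that the loss is at least $M\epsilon_n$ tends to zero in probability under the truth. In Theorems \ref{thm reg}--\ref{thm den} the rate is
\begin{equation}
\epsilon_n=n^{-\alpha/(2\alpha+d_0)}(\log n)^{1+(d+d_0)/2}.
\label{rate}
\end{equation}
The power of the logarithm is at most $d+1$, so (\ref{rate}) implies the rates of \citet{tokdar11}. We do not need his restriction $\alpha>1$ for projections. \citet{obl24} also dispense with it, under a different prior on $A$.

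\subsection{Regression with Gaussian errors}

Let $Y_i=f(X_i)+\xi_i$ with independent $N(0,\sigma^2)$ errors. The points $X_i\in\U_d$ are either fixed, or drawn independently of each other and of the errors from an arbitrary distribution $G$. Write $\|\cdot\|_n$ for the empirical $L_2$ norm and $\|\cdot\|_G$ for the $L_2(G)$ norm. Independently of $f$, the parameter $\sigma$ has a prior with compact support in $(0,\infty)$ and a strictly positive density there. The true value $\sigma_0$ is interior to the support.

\begin{theorem}
\label{thm reg}
If $(\Pi_f,f_0)$ is of type $(\alpha,d_0)$, the posterior converges at the rate (\ref{rate}) in the loss $\|f-f_0\|_n+|\sigma-\sigma_0|$ for a fixed design, and in the loss $\|f-f_0\|_G+|\sigma-\sigma_0|$ for a random design.
\end{theorem}

\subsection{Classification}

Let $(X_i,Y_i)\in\U_d\times\{0,1\}$ be independent, with $X_i\sim G$ and $\PP(Y_i=1\mid X_i)=\Phi(f(X_i))$. The link $\Phi$ is the normal or the logistic distribution function.

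\begin{theorem}
\label{thm class}
If $(\Pi_f,f_0)$ is of type $(\alpha,d_0)$, the posterior converges at the rate (\ref{rate}) in the loss $\|\Phi(f)-\Phi(f_0)\|_G$. For the normal link it also does so in the loss $\|f-f_0\|_G$.
\end{theorem}

\citet{tokdar11} writes the loss as $\|f-f_0\|_G$ for both links, although the result of \citet{vv08} that he invokes concerns $\|\Phi(f)-\Phi(f_0)\|_G$. For the logistic link the statement as printed is false (Proposition \ref{counter}). With this one correction, all theorems of that paper are proved here.

\subsection{Density estimation}

Fix $g^*\ge0$ on $\U_d$ with $0<\int g^*<\infty$. Let the $X_i$ be independent draws from the density $g_f=g^*e^f/\int g^*e^f$.

\begin{theorem}
\label{thm den}
If $(\Pi_f,f_0)$ is of type $(\alpha,d_0)$, the posterior converges at the rate (\ref{rate}) in the Hellinger distance between $g_f$ and $g_{f_0}$.
\end{theorem}

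\subsection{Density regression}

Fix a density $g^*$ on $\R$ with distribution function $G^*$. Let $(X_i,Y_i)$ be independent, with $X_i\sim G$ and conditional density $g_f(y\mid x)\propto g^*(y)\exp\{f(x,G^*(y))\}$, where $f$ is now defined on $\U_d\times[0,1]$. The prior $\gplp^*$ is the law of $(x,u)\mapsto W(A\,\diag(B)Qx,Au)$, with $W$ defined on $\R^{d+1}$ and $A^{|B|+1}\mid(B,Q)\sim\gam(a_1,a_2)$. Replacing $Q$ by the identity gives $\gpvs^*$. Type $(\alpha,d_0)$ refers to these priors and to the dependence of $f_0(x,u)$ on $x$.

\begin{theorem}
\label{thm denreg}
If $(\Pi_f,f_0)$ is of type $(\alpha,d_0)$, the posterior converges at the rate
\[
n^{-\alpha/(2\alpha+d_0+1)}(\log n)^{2+(d+d_0)/2}
\]
in the loss $[\iint\{g_f^{1/2}(y\mid x)-g_{f_0}^{1/2}(y\mid x)\}^2\,dy\,G(dx)]^{1/2}$.
\end{theorem}

\section{Adaptation properties of the GP extensions}
\label{basic}

Following \citet{ggv00}, Tokdar reduces his theorems to three conditions on a draw $\tilde W$ from the prior. They ask for sets $\cB_n$ such that, for large $n$,
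\begin{align}
\PP(\|\tilde W-f_0\|_\infty\le\tilde\epsilon_n)&\ge e^{-n\tilde\epsilon_n^2},\label{c1}\\
\PP(\tilde W\notin\cB_n)&\le e^{-4n\tilde\epsilon_n^2},\label{c2}\\
\log N(\epsilon_n,\cB_n,\|\cdot\|_\infty)&\le n\epsilon_n^2,\label{c3}
\end{align}
where $N$ is the covering number. We establish these first, with covering radius as small as $n^{-3}$. At that resolution the log likelihood varies by a bounded amount on each ball, so a union bound will take us from the prior to the posterior.

Throughout, $n$ is sufficiently large. The letters $c$ and $C$ denote positive constants that do not depend on $n$ and may change from line to line.

\subsection{The process on a large cube}
\label{cube}

Here $W$ is the square exponential GP on $\R^m$, and constants depend only on $m$ and $\alpha$. We allow $m=0$, in which case $\R^m$ is a point of unit mass and $W$ is a standard normal variable. Comparing covariances shows that we may take
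\begin{equation}
W(t)=K(t)\sum_{k}\zeta_k\frac{(\sqrt2\,t)^k}{\sqrt{k!}},\qquad K(t)=\exp\Big(-\sum_{i=1}^mt_i^2\Big),
\label{series}
\end{equation}
where $k$ runs over multi-indices and the $\zeta_k$ are independent standard normal variables. In particular, $W$ is almost surely entire. For $j\in\Z^m$ write
\[
W(j+t)=\sum_k\gamma_{j,k}t^k,\qquad M_j=\sum_k|\gamma_{j,k}|.
\]

\begin{lemma}
\label{taylor}
There is $c>0$ such that $\E\exp(c\sum_{j\in J}M_j^2)\le2^{|J|}$ for every finite $J\subset\Z^m$.
\end{lemma}

\begin{proof}
Cauchy's estimate on a polydisc of radius $4$, together with $(2k)!\le4^{|k|}(k!)^2$, gives
\[
|\E(\gamma_{j,k}\gamma_{j',k})|=\frac{|\partial^{2k}K(j-j')|}{(k!)^2}\le C4^{-|k|}e^{-\|j-j'\|^2/2}.
\]
So the covariance matrix of the Gaussian vector $\gamma_k=(\gamma_{j,k})_{j\in J}$ has absolute row sums, and hence eigenvalues, at most $s_k^2$, where $s_k=C2^{-|k|}$. Diagonalizing it gives $\E\exp\{\|\gamma_k\|^2/(4s_k^2)\}\le2^{|J|/2}$. Put $s=\sum_ks_k<\infty$. By the triangle inequality, $(\sum_{j\in J}M_j^2)^{1/2}\le\sum_k\|\gamma_k\|$. Convexity of $z\mapsto e^{z^2/4}$ therefore gives
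\[
\exp\Big(\frac1{4s^2}\sum_{j\in J}M_j^2\Big)\le\sum_k\frac{s_k}{s}\exp\Big(\frac{\|\gamma_k\|^2}{4s_k^2}\Big).
\]
Take expectations.
\end{proof}

We now round the path. Let $\ell=\lceil5\log_2n\rceil$ and $\Gamma=n^{-5}\Z\cap[-n,n]$. The set $\cP_m$ of polynomials in $m$ variables with degree at most $\ell$ and coefficients in $\Gamma$ satisfies
\begin{equation}
\log|\cP_m|\le(\ell+1)^m\log|\Gamma|\le C(\log n)^{m+1}.
\label{count}
\end{equation}
Obtain $P_j$ from the series $\sum_k\gamma_{j,k}t^k$ by truncating at degree $\ell$ and rounding each coefficient toward zero to a multiple of $n^{-5}$. Then $\|P_j\|_*\le M_j$, where $\|P\|_*$ is the sum of the absolute coefficients of $P$. With $\I=[-\frac12,\frac12)^m$, define
\[
\bar W(j+t)=P_j(t),\qquad j\in\Z^m,\ t\in\I.
\]
For an integer $1\le r\le n$, let $J_r=\{-r,\dots,r\}^m$ and $\I_r=J_r+\I=[-r-\frac12,r+\frac12)^m$.

\begin{lemma}
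\label{round}
On the event $\Omega_r=\{\max_{j\in J_r}M_j\le n\}$, we have $P_j\in\cP_m$ for all $j\in J_r$, and
\[
|W-\bar W|\le2n^{-4},\qquad|\partial_iW|\le n\quad(1\le i\le m)\qquad\text{on }\I_r.
\]
\end{lemma}

\begin{proof}
All coefficients are at most $n$ in absolute value. On $\I$ we have $|t^k|\le2^{-|k|}$ and $|\partial_it^k|\le1$. So truncation costs at most $2^{-\ell}M_j\le n^{-4}$, rounding costs at most $2^mn^{-5}$, and $|\partial_iW|\le M_j$ on $j+\I$.
\end{proof}

The count (\ref{count}) already gives a small ball bound. For a centered variable $L$ that is jointly Gaussian with $W$, put $w_L(t)=\E\{LW(t)\}$.

\begin{lemma}
\label{small}
For every such $L$ and every integer $1\le r\le n$,
\[
\PP\Big(\sup_{\I_r}|W-w_L|\le1/n\Big)\ge\exp\{-\tfrac12\E L^2-Cr^m(\log n)^{m+1}\}.
\]
\end{lemma}

\begin{proof}
Lemma \ref{taylor}, applied to singletons, gives $\PP(\Omega_r)\ge1-2|J_r|e^{-cn^2}\ge1/2$. On $\Omega_r$, the family $(P_j)_{j\in J_r}$ takes at most $H=|\cP_m|^{|J_r|}$ values. Let $W'$ be an independent copy of $W$. By the Cauchy--Schwarz inequality, with probability at least $1/(4H)$ both paths satisfy $\Omega_r$ and give the same family. In that case $|W-W'|\le4n^{-4}$ on $\I_r$. Since $(W-W')/\sqrt2$ has the law of $W$, the event $F=\{\sup_{\I_r}|W|\le1/n\}$ has probability at least $1/(4H)$.

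Tilting $\PP$ by $e^{-L-\E L^2/2}$ shifts the mean of $W$ by $-w_L$ and preserves its covariance. By the symmetry $(W,L)\mapsto(-W,-L)$, the probability in the lemma therefore equals
\[
e^{-\E L^2/2}\,\E(e^{-L}1_F)=e^{-\E L^2/2}\,\E(1_F\cosh L)\ge e^{-\E L^2/2}/(4H).
\]
Now use (\ref{count}).
\end{proof}

\begin{lemma}
\label{approx}
Let $u$ be a compactly supported H\"older $\alpha$-smooth function on $\R^m$. There is an $L$ as above with $\E L^2\le C\|u\|_2^2$ and $\|w_L-u\|_\infty\le C[u]_\alpha$.
\end{lemma}

\begin{proof}
Let $S$ be convolution with the probability density $\pi^{-m/2}K$. With $p=\lceil\alpha\rceil$, set
\[
\varphi=\sum_{i=0}^{p-1}(1-S)^iu,\qquad L=\pi^{-m/2}\int\varphi(t)W(t)\,dt.
\]
Then $w_L=S\varphi=u-(1-S)^pu$. As $S$ is a contraction on $L_2$, we have $\E L^2=\pi^{-m/2}\int\varphi\,S\varphi\le4^p\|u\|_2^2$.

Write $\Delta_zu=u-u(\cdot-z)$. Then $(1-S)^pu=\E(\Delta_{Z_1}\cdots\Delta_{Z_p}u)$, where the $Z_i$ are independent with density $\pi^{-m/2}K$. Expressing the first $p-1$ differences as integrals of directional derivatives gives
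\[
|\Delta_{z_1}\cdots\Delta_{z_p}u|\le C[u]_\alpha\|z_1\|\cdots\|z_{p-1}\|\,\|z_p\|^{\alpha-p+1}.
\]
Taking expectations finishes the proof.
\end{proof}

\subsection{Variable selection and linear projection extensions}
\label{ext}

All four priors have a common form. Let $(\cX,D,m,m_0)$ be $(\U_d,d,|B|,d_0)$, or $(\U_d\times[0,1],d+1,|B|+1,d_0+1)$ for density regression. Let $R$ consist of the rows of $Q$, or of the identity, that $B$ selects. For density regression, extend $R$ by a diagonal block equal to $1$. The prior is then the law of
\[
\tilde W(x)=W(ARx),\qquad x\in\cX,
\]
where, given $(m,R)$, the process $W$ lives on $\R^m$ and is independent of $A$, and $A^m\sim\gam(a_1,a_2)$ if $m\ge1$. The $m\times D$ matrix $R$ has entries in $[-1,1]$ and maps $\cX$ into $[-1,1]^m$.

A truth of type $(\alpha,d_0)$ can be written as $f_0(x)=v(R_0x)$. Here $R_0$ is a possible value of $R$ with $m_0$ rows, and $v(t)=f_0(R_0't)$ on $R_0\cX$. By Whitney's theorem \citep[Chapter VI]{stein70}, a H\"older $\alpha$-smooth function on a compact convex body has a compactly supported H\"older $\alpha$-smooth extension to the whole space. We extend $v$ in this way. Note also that
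\begin{equation}
\PP(m=m_0,\ \|R-R_0\|\le\delta)\ge c\,\delta^{d^2},\qquad0<\delta\le1.
\label{haar}
\end{equation}
For selection, $R=R_0$ has positive probability. For projection, (\ref{haar}) holds because $\cO_d$ is covered by $(C/\delta)^{d^2}$ balls of radius $\delta$, all of the same Haar measure.

\begin{theorem}
\label{prior}
Let $\tilde W$ follow any of the four priors.
\begin{enumerate}
\item[(a)] If the prior and $f_0$ are of type $(\alpha,d_0)$ and $\rho_n=n^{-\alpha/(2\alpha+m_0)}$, then
\[
\PP(\|\tilde W-f_0\|_\infty\le C\rho_n)\ge\exp\{-Cn\rho_n^2(\log n)^{m_0+1}\}.
\]
\item[(b)] Let $\nu=\nu_n\to\infty$ with $\nu=o(n)$. There is a finite set $\cF_n$ of measurable functions bounded by $n$ such that
\[
\log|\cF_n|\le C\nu(\log n)^{D+1},\qquad\PP(\tilde W\notin\cB_n)\le e^{-4\nu},
\]
where $\cB_n$ is the closed set of continuous functions within uniform distance $n^{-3}$ of $\cF_n$.
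\end{enumerate}
\end{theorem}

\begin{proof}
(a) Take $r=\lceil n^{1/(2\alpha+m_0)}\rceil$, or $r=1$ if $m_0=0$. Then $r^{m_0}\le Cn\rho_n^2$. By (\ref{haar}) and the form of the gamma density, the event
\[
m=m_0,\qquad\|R-R_0\|\le n^{-1/\min(\alpha,1)},\qquad r/2\le A\le r
\]
has probability at least $n^{-C}\exp(-Cr^{m_0})$. Condition on such a value of $(m,R,A)$, and put $u=v(\cdot/A)$. Then $[u]_\alpha\le C\rho_n$ and $\|u\|_2^2\le Cr^{m_0}$. By Lemmas \ref{small} and \ref{approx}, $\sup_{\I_r}|W-u|\le C\rho_n$ with probability at least $\exp\{-Cr^{m_0}(\log n)^{m_0+1}\}$. In that case
\[
|\tilde W(x)-f_0(x)|\le|W(ARx)-u(ARx)|+|v(Rx)-v(R_0x)|\le C\rho_n+C/n.
\]

(b) Condition on $m$. Take $r=\lceil(C_1\nu)^{1/m}\rceil$ with $C_1$ large, or $r=1$ if $m=0$. Then $r\le n$ and $|J_r|\le C\nu$. By the exponential tail of the gamma law and Lemma \ref{taylor}, the event
\begin{equation}
A\le r,\qquad\sum_{j\in J_r}M_j^2\le C\nu
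\label{good}
\end{equation}
fails with probability at most $2e^{-5\nu}\le e^{-4\nu}$. This event implies $\Omega_r$. On it, round the entries of $AR$ toward zero into $\Gamma$, and call the result $T$. For $x\in\cX$, the points $ARx$ and $Tx$ differ by at most $Dn^{-5}$ in each coordinate, so both lie in $\I_r$. By Lemma \ref{round},
\[
|W(ARx)-\bar W(Tx)|\le D^2n^{-4}+2n^{-4}\le n^{-3}.
\]
Let $\cF_n$ consist of all functions $x\mapsto\bar W(Tx)$ that arise in this way. Each is determined by $m$, $T$ and $(P_j)_{j\in J_r}$. Hence $|\cF_n|\le(D+1)|\Gamma|^{D^2}|\cP_D|^{C\nu}$, and (\ref{count}) applies.
\end{proof}

The next corollary contains Theorems 5 and 6 and Corollaries 1 and 2 of \citet{tokdar11}.

\begin{corollary}
Let the prior and $f_0$ be of type $(\alpha,d_0)$. For every $s>0$, conditions (\ref{c1})--(\ref{c3}) hold with $\tilde\epsilon_n=\rho_n(\log n)^{(D+1)/2+s}$ and $\epsilon_n=C\tilde\epsilon_n(\log n)^{(D+1)/2}$.
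\end{corollary}

\begin{proof}
Apply Theorem \ref{prior} with $\nu=n\tilde\epsilon_n^2$, and note that $m_0\le D$.
\end{proof}

\subsection{From the prior to the posterior}
\label{posterior}

Let $\theta=f$ with the uniform norm. In regression let $\theta=(f,\sigma)$ with the norm $\|f\|_\infty+|\sigma|$. The models make sense for every bounded measurable $f$. Write $\Pi$ for the prior on $\theta$, $\E_0$ for expectation under the truth $\theta_0$, and $\Lambda(\theta)$ for the likelihood ratio of $\theta$ to $\theta_0$ based on $n$ observations.

Let $\Theta_n=\cF_n$, or in regression the product of $\cF_n$ with an $n^{-3}$-net of $O(n^3)$ values of $\sigma$. Each $\theta$ with $f\in\cB_n$ has a nearest point $\bar\theta\in\Theta_n$, whose function component we call $\bar f$. With probability tending to one,
\begin{equation}
|\log\Lambda(\theta)-\log\Lambda(\bar\theta)|\le C\quad\text{for all $\theta$ with }f\in\cB_n.
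\label{flat}
\end{equation}
Indeed, on $\{\|f\|_\infty\le2n\}$ the log density of each observation is $Cn^2$-Lipschitz in $\theta$. In regression this holds once $\max_i|Y_i|\le n$. In classification it follows from $|(\log\Phi)'(u)|\le C(1+|u|)$. In the two density models the Lipschitz constant is $2$.

\begin{lemma}
\label{post}
Let $\nu$ and $\cB_n$ be as in Theorem \ref{prior}(b), and put $\epsilon_n^2=\nu(\log n)^{D+1}/n$. Assume:
\begin{enumerate}
\item[(i)] there are sets $V_n$ with $\Pi(V_n)\ge e^{-\nu}$ and $\sup_{\theta\in V_n}\E_0\{-\log\Lambda(\theta)\}=o(\nu)$;
\item[(ii)] the loss $\eta_n(\theta)\ge0$, which may depend on the data, is $C$-Lipschitz in $\theta$ and satisfies $\E_0\{\Lambda(\theta)^{1/2}e^{cn\eta_n(\theta)^2}\}\le1$ for every $\theta$.
\end{enumerate}
Then, for some $M$, the posterior probability of $\{f\in\cB_n,\ \eta_n(\theta)<M\epsilon_n\}$ tends to one in probability.
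\end{lemma}

\begin{proof}
Put $U=-\log\{\int_{V_n}\Lambda\,d\Pi/\Pi(V_n)\}$. Jensen's inequality gives $\E_0U\le o(\nu)$, and $\E_0U_-\le\E_0e^{-U}\le1$. So $\E_0U_+=o(\nu)$, and $\int\Lambda\,d\Pi\ge e^{-2\nu}$ with probability tending to one. Also
\[
\E_0\int_{f\notin\cB_n}\Lambda\,d\Pi\le e^{-4\nu},\qquad\int_{\Lambda<e^{-3\nu}}\Lambda\,d\Pi\le e^{-3\nu}.
\]
The posterior therefore concentrates on the set $\{f\in\cB_n,\ \Lambda(\theta)\ge e^{-3\nu}\}$.

By (ii) and a union bound, with probability at least $1-e^{-\nu}$ every $\bar\theta\in\Theta_n$ satisfies $\Lambda(\bar\theta)^{1/2}e^{cn\eta_n(\bar\theta)^2}\le|\Theta_n|e^{\nu}$. For $\theta$ in the set above, (\ref{flat}) then gives
\[
cn\eta_n(\bar\theta)^2\le\log|\Theta_n|+5\nu/2+C\le Cn\epsilon_n^2.
\]
Finally, $\eta_n(\theta)\le\eta_n(\bar\theta)+Cn^{-3}$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm reg}--\ref{thm denreg}, except for the loss $\|f-f_0\|_G$]
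Take $V_n=\{\|\theta-\theta_0\|\le C\rho_n\}$, and let $\nu$ be a large multiple of $n\rho_n^2(\log n)^{m_0+1}$. Then $\epsilon_n$ is a multiple of the claimed rate. Theorem \ref{prior}(a) gives $\Pi(V_n)\ge e^{-\nu}$, since the prior on $\sigma$ contributes a factor of at least $c\rho_n$.

On $V_n$, the Kullback--Leibler divergence per observation is at most $C\rho_n^2$. In regression this follows from the formula for two normal laws. In the other models the log likelihood ratio $z$ of one observation satisfies $|z|\le C\rho_n$, and $\E_0(-z)=\E_0(e^z-1-z)$. As $n\rho_n^2=o(\nu)$, condition (i) holds.

For independent, identically distributed observations, $\E_0\Lambda^{1/2}=(1-h^2/2)^n\le e^{-nh^2/2}$, where $h$ is the Hellinger distance to the true law of one observation. In Theorems \ref{thm den} and \ref{thm denreg} the loss is $h$ itself. It is Lipschitz because the Hellinger distance between the laws under $f$ and $f'$ is at most $\min(e^{\|f-f'\|_\infty}-1,\sqrt2)$. In classification, $\|\Phi(f)-\Phi(f_0)\|_G$ is Lipschitz and at most $h$. In regression, conditionally on the design,
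\[
\E_0\Lambda^{1/2}=\Big\{1-\frac{(\sigma-\sigma_0)^2}{\sigma^2+\sigma_0^2}\Big\}^{n/2}\exp\Big\{-\frac{n\|f-f_0\|_n^2}{4(\sigma^2+\sigma_0^2)}\Big\},
\]
so we may take $\eta_n=\|f-f_0\|_n+|\sigma-\sigma_0|$ for either design. Thus (ii) holds in every case, and Lemma \ref{post} applies.
\end{proof}

\subsection{The integrated loss}
\label{integrated}

The loss $\|f-f_0\|_G$ needs one more step, because $f$ is not uniformly bounded. This step is not supplied in \citet{tokdar11}. \citet{obl24} avoid it by truncating $f$. \citet{pbc15} treat an $L_1$ loss for $\alpha>d/2$, and \citet{rosa25} treats Sobolev-type GPs and series priors. Like \citet{vv11}, we compare the empirical and integrated norms, but we do so one cube at a time.

By (\ref{good}), every $\bar f\in\cF_n$ has the form
\begin{equation}
\bar f(x)=\sum_{j\in J_r}1\{Tx-j\in\I\}\,P_j(Tx-j),\qquad\sum_{j\in J_r}(1+\|P_j\|_*)^2\le C\nu.
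\label{form}
\end{equation}
Let the pairs $(X_i,Y_i)$ be independent and identically distributed, and let $\|\cdot\|_0$ be the $L_2$ norm under their true law.

\begin{lemma}
\label{compare}
Let $\psi(z,y)$ be $1$-Lipschitz in $z$ with $\psi(0,y)=0$, and put $\psi_f(x,y)=\psi(f(x)-f_0(x),y)$. Let $\epsilon_n$ be as in Lemma \ref{post}. With probability tending to one, $\|\psi_f\|_0\le2\|\psi_f\|_n+C\epsilon_n$ for all $f\in\cB_n$.
\end{lemma}

\begin{proof}
A single term of (\ref{form}) is specified by $(m,T,j,P)$. There are at most $e^\tau$ choices, where $\tau=C(\log n)^{D+1}$. For each choice, the function
\[
\phi(x,y)=1\{Tx-j\in\I\}\,\psi\big(P(Tx-j)-f_0(x),y\big)
\]
satisfies $\phi^2\le b$, where $b=(1+\|f_0\|_\infty+\|P\|_*)^2$. Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\E_0\exp(-n\|\phi\|_n^2/b)\le\exp\{-n\|\phi\|_0^2/(2b)\}$. By a union bound, with probability at least $1-e^{-\tau}$ all choices satisfy
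\[
\|\phi\|_0^2\le2\|\phi\|_n^2+4b\tau/n.
\]
Summing over the terms of (\ref{form}), which have disjoint supports, gives $\|\psi_{\bar f}\|_0^2\le2\|\psi_{\bar f}\|_n^2+C\nu\tau/n$. The last term is at most $C\epsilon_n^2$, and $|\psi_f-\psi_{\bar f}|\le n^{-3}$.
\end{proof}

\begin{proof}[Completion of the proof of Theorems \ref{thm reg} and \ref{thm class}]
For regression, apply Lemma \ref{compare} with $\psi(z,y)=z$.

For the normal link, take $\psi(z,y)=\{(1-2y)z\}_+$. Both labels have true conditional probability bounded away from zero, so $\|f-f_0\|_G\le C\|\psi_f\|_0$. By Lemmas \ref{post} and \ref{compare}, it suffices to check (ii) for $\eta_n=\|\psi_f\|_n$. Given the design, the expectation in (ii) is a product over observations. Put $u=f_0(X_i)$ and $z=f(X_i)-u$, and assume by symmetry that $z\ge0$. The $i$th factor is at most
\[
1-\tfrac12\{\Phi(u+z)-\Phi(u)\}^2+\Phi(-u-z)^{1/2}(e^{cz^2}-1).
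\]
As $u$ is bounded, the subtracted term is at least $c_1\min(z^2,1)$ for some $c_1>0$, and $\Phi(-u-z)^{1/2}\le Ce^{-z^2/8}$. For $c\le1/16$, the last term is thus at most $Ccz^2e^{-z^2/16}\le C_2c\min(z^2,1)$, with $C_2$ independent of $c$. So each factor is at most one when $c$ is small.
\end{proof}

\section{Discussion}
\label{disc}

Theorem \ref{prior} shows why adaptation to dimension costs so little. The gamma prior on $A^m$ is an exponential penalty on the number of unit cubes in use, whatever the value of $m$. Each cube takes a power of $\log n$ bits to describe, and the matrix $AR$ takes only $O(\log n)$ more. We have kept $d$ fixed and have not optimized the power of the logarithm. For growing $d$, see \citet{jt21}, \citet{obl24} and \citet{cr24}.

It remains to justify the choice of loss in Theorem \ref{thm class}. The logistic log likelihood penalizes a large error in $f$ only linearly, so the posterior can afford a tall spike where $G$ has little mass. The following example plays no part in the proofs above. Since $11/28<2/5$, it rules out the rate $n^{-2/5}(\log n)^k$ in the loss $\|f-f_0\|_G$ for $\alpha=2$ and $d=1$.

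\begin{proposition}
\label{counter}
Let $d=1$, let $\Phi$ be logistic, and let $\Pi_f$ be $\gpvs$ or $\gplp$. There are a distribution $G$, a H\"older $2$-smooth $f_0$ and a subsequence of sample sizes along which the posterior probability of $\{\|f-f_0\|_G\le n^{-\beta}\}$ tends to zero in probability for every $\beta>11/28$.
\end{proposition}

\begin{proof}
The two priors coincide when $d=1$, so we take $R=1$ when $m=1$. Let $r_1$ be a large integer, and put
\[
r_{k+1}=2^{r_k},\qquad\delta_k=r_k^{-5/4},\qquad\lambda_k=r_k^{-1}(\log r_k)^{-3}.
\]
Let $G_k$ spread mass $r_k^{-13/2}$ uniformly on $[\delta_k,\lambda_k]$ and divide the rest equally among the nodes $0,\delta_k,\dots,12\delta_k$. Fix a smooth $\chi$ supported in $(\frac12,\frac32)$ with $\chi(1)=1$, and set
\[
G=\sum_{k\ge1}2^{-k}G_k,\qquad f_0(x)=\sum_{k\ge1}\delta_k^2\chi(x/\delta_k).
\]
The terms of $f_0$ have disjoint supports, so $f_0'$ is Lipschitz. Fix a large $k$, drop that subscript, and let $n=r^7$.

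We first verify condition (i) of Lemma \ref{post}. Condition on $m=1$ and a value of $A$ in $[r/2,r]$; this range has probability at least $e^{-Cr}$. Let $v$ be the sum of the first $k-1$ terms of $f_0$. Let $P$ be the polynomial of degree $12$ for which $\omega(x)=P(Ax)e^{-A^2x^2}$ agrees with $f_0$ at the nodes. Lagrange's formula gives $\|P\|_*\le C\delta^2(r\delta)^{-12}=C\sqrt r$.

The error $v+\omega-f_0$ vanishes at the nodes and is $O(\sqrt r)$ on $[\delta,\lambda]$. All other mass of $G$ lies in $[0,\lambda_{k+1}]\cup[\delta_{k-1},1]$, where the error is smaller than any power of $1/r$. Hence $\int|v+\omega-f_0|\,dG\le Cr^{-6}$.

By (\ref{series}), $P(t)e^{-t^2}=w_L(t)$ for a linear combination $L$ of $\zeta_0,\dots,\zeta_{12}$ with $\E L^2\le Cr$. Apply Lemma \ref{approx} with smoothness $7$ to $u=v(\cdot/A)$, which has $[u]_7\le r^{-6}$ and $\|u\|_2^2\le Cr$. Then apply Lemma \ref{small} to the sum of the two Gaussian variables. This gives $\Pi(V_n)\ge e^{-\nu}$ for
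\[
V_n=\Big\{f:\int|f-f_0|\,dG\le Cr^{-6}\Big\},\qquad\nu=Cr(\log r)^2.
\]
For the logistic link, $\log\Phi$ is $1$-Lipschitz. So $\E_0(-\log\Lambda)\le Cnr^{-6}=o(\nu)$ on $V_n$.

By Lemma \ref{post}, applied along the subsequence, the posterior concentrates on those $f\in\cB_n$ with $\|\Phi(f)-\Phi(f_0)\|_G\le Cr^{-3}(\log r)^2$. Fix such an $f$. Each node has mass at least $1/\log r$, so $\bar f-f_0=o(\delta^2)$ at the nodes. In (\ref{form}) we have $|T|\le C\nu=o(1/\lambda)$, so on $[0,\lambda]$ the function $\bar f$ is a single polynomial of degree at most $\ell$. Its twelfth difference over the nodes has absolute value $(12+o(1))\delta^2$. Therefore $\sup_{[0,\lambda]}|\bar f^{(12)}|\ge\delta^{-10}$.

Markov's polynomial inequality \citep[Chapter 4]{dl93} states that $\sup|q'|\le(2\ell^2/\lambda)\sup|q|$ on $[0,\lambda]$ whenever $q$ has degree at most $\ell$. Twelve applications give
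\[
\sup_{[0,\lambda]}|\bar f|\ge\delta^{-10}\{\lambda/(2\ell^2)\}^{12}=r^{1/2-o(1)}.
\]
One more shows that $|\bar f|$ is at least half its supremum on a subinterval of length $\lambda/(4\ell^2)$. As $\delta=o(\lambda/\ell^2)$, this subinterval has $G$-mass at least $r^{-13/2-o(1)}$. We conclude that $\|f-f_0\|_G^2\ge r^{-11/2-o(1)}=n^{-11/14-o(1)}$.
\end{proof}

\end{document}
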